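# Near-Optimal Mistake Bound Learning of a Fixed Class is Hard if Unambiguous Search is Nearly Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Frances and Litman gave evidence that no polynomial-time algorithm learns optimally when the concept class is part of its input. This leaves open whether every class has an efficient learner of its own, designed with unlimited preprocessing. We give a conditional negative answer, even for learners that are allowed to be far from optimal.

Our assumption is a worst-case one: some search problem with unique witnesses and a verifier of size $m$ requires circuits of size $2^{m/\mathrm{polylog}\,m}$. Under this assumption, for every $\varepsilon>0$ and infinitely many $N$, there is a single class with at most $N$ concepts and $N$ points whose optimal mistake bound is $(\log\log N)^{O(1)}$, but on which every learner of circuit size $\mathrm{poly}(N)$ can be forced to make $\Omega((\log N)^{1-\varepsilon})$ mistakes. The Halving algorithm makes at most $\log N$. The lower bound covers randomized learners and extends to regret.

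## 1 Introduction

In Littlestone's Mistake Bound (MB) model [Lit88], a learner predicts, one point at a time, the values of an unknown member of a known class $C$. The best possible bound on its mistakes is the Littlestone dimension of $C$. Following Frances and Litman [FL98], we call it the K-dimension and write $K(C)$.

Suppose that $C$ has at most $N$ members and $N$ points. Then $K(C)$ mistakes can be achieved in time $N^{O(K(C))}$. In time $\mathrm{poly}(N)$, Halving achieves $\log N$ mistakes. The algorithm of Kozachinskiy and Steifer [KS24], which follows work of Assos et al. [AAD+23], achieves $O(256^{K(C)})$.

Frances and Litman showed that a polynomial-time algorithm that is optimal for all classes would compute both the K-dimension and the VC-dimension. Manurangsi and Rubinstein [MR17] and Manurangsi [Man23] proved conditional hardness of approximating these dimensions. Hardness of approximating the dimension does not by itself exclude approximately optimal learners.

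In all these results the hard instance is written into the class. But a learning algorithm is usually designed for one class, and its designer may study that class for as long as necessary. For such an algorithm the results say nothing. The dimension is one number, which can be stored. The reduction of [FL98] uses only the learner's first prediction, and all first predictions fit in a table of $N$ bits.

Lower bounds for fixed classes are known when time is measured in the length of an example [Blu94, BKST25]. They do not apply to learners that can afford to scan the class. We therefore ask whether every class has a nearly optimal learner computed by circuits of size polynomial in its truth table.

The main contribution of this paper is a negative answer, under a worst-case hypothesis on search problems with unique witnesses (Hypothesis U, Section 2.2). For all constants $\varepsilon$ and $A$, and for infinitely many $N$, we construct a class with

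$$K(C)\le(\log\log N)^{O(1)}$$

on which every deterministic learner of size $N^{(\log\log N)^A}$ can be made to err $(\log N)^{1-\varepsilon}$ times in a row. Randomized learners err about half as often.

The number of mistakes is thus $\exp(K(C)^{\Omega(1)})$. Under the hypothesis, the exponential bound of [KS24] cannot be made polynomial, and the bound of Halving cannot be improved to $\mathrm{poly}(K(C))(\log N)^{0.99}$, even by a learner tailored to the class.

Since the class is fixed, the hard instances must arrive with the examples. We place the labels at the leaves of a binary tree. Each inner node carries a commitment to the contents of its left subtree. The points of its right subtree carry pieces of a proof that this commitment opens correctly.

Commitments and proofs are much longer than $\log N$, so they cannot be tabulated. They are spread over many points, as rows of bivariate polynomials. The target holds one column of each polynomial, and *the index of that column is the content of the subtree itself*. Inconsistent rows therefore confine the content of the subtree to a short list. As a result, an unbounded learner never has to work hard in both children of a node. A small learner cannot see through the commitments and errs everywhere.

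Several ingredients have precedents:

- Examples that disclose the past and hide the future appear in Blum's separation [Blu94].
- Wu's oracle lower bound [Wu26] recursively places a hard continuation behind one correct prefix.
- Lin [Lin18] creates gaps using algebraic set systems with small intersections, and Manurangsi [Man23] uses small intersections to bound $K$.
- The commitment in Section 3.1 is the standard one based on [GL89].
- The arithmetization in Section 3.2 follows [BFLS91, PS94].

The new part is the class of Section 4 and its analysis.

## 2 Learning a Fixed Class

Logarithms are to base 2. Circuits are Boolean with fan-in at most two, and their size includes their inputs.

### 2.1 The Model and the K-Dimension

A *class* over a finite set $X$ is a set $C\subseteq\{0,1\}^X$. In round $t$ the learner receives $x_t\in X$, predicts a bit, and is told the label $y_t$. A sequence of examples is *realizable* if some *target* $f\in C$ satisfies $f(x_t)=y_t$ for all $t$.

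**Definition 1:** Consider a complete binary tree whose inner nodes are labeled by points, and in which the two edges leaving each inner node are labeled 0 and 1. Each branch is a sequence of examples. $K(C)$ is the largest depth of such a tree in which all branches are realizable.

Littlestone [Lit88] proved that $K(C)$ is the optimal deterministic mistake bound for $C$.

**Definition 2:** Let $X=\{0,1\}^n$. A *$T$-round learner of size $S$* is a sequence of $T$ circuits, each of size at most $S$. The $t$-th circuit computes the prediction from the *history* $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$. The circuits of a randomized learner also receive random bits.

The circuits may depend on $C$ in any way. For $T\le\mathrm{poly}(N)$, size $\mathrm{poly}(N)$ covers every algorithm that preprocesses $C$ without a time limit, keeps $\mathrm{poly}(N)$ bits, and then spends $\mathrm{poly}(N)$ time per round.

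We bound $K$ by a standard counting argument (compare [AL99]).

**Lemma 1:** Suppose a deterministic, computationally unbounded learner may read an advice string of $b$ bits. Suppose that for every target in $C$ and every sequence of points, some advice makes it err at most $q$ times. Then $K(C)\le b+q\log(K(C)+1)$.

**Proof:** Take a tree of depth $d=K(C)$ as in Definition 1. A branch can be reconstructed from a suitable advice string and the set of rounds in which the learner errs on that branch. Hence $2^d\le2^b(d+1)^q$. $\square$

### 2.2 The Hypothesis

**Definition 3:** A circuit $V(u,w)$ is *unambiguous* if for each $u$ there is at most one $w$ with $V(u,w)=1$. If there is one, then $u$ is *solvable* and $w$ is its *witness*.

**Hypothesis U:** There is a constant $c\ge1$ such that, for infinitely many $m$, some unambiguous circuit $V$ of size at most $m$ has the following property. No circuit of size $2^{m/\log^c m}$ maps every solvable $u$ to its witness.

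This is a nearly exponential, non-uniform form of $\mathrm P\ne\mathrm{UP}$. It holds if some injective function with quasi-linear-size circuits needs exponential-size circuits to invert in the worst case. It also holds if, for some family of binary codes with linear distance and Toeplitz parity-check matrices, syndrome decoding below half the distance needs exponential-size circuits.

We do not know how to derive Hypothesis U from the Exponential Time Hypothesis. Some assumption is to be expected. Deciding whether $K(C)\ge d$ is in NP, so $\mathrm{NP}\subseteq\mathrm{P/poly}$ would give optimal learners of polynomial size.

## 3 Unambiguous Search Yields Locally Testable Seals

Assume Hypothesis U, and fix constants $0<\varepsilon<1$ and $A\ge1$. Let $m$ and $V$ be as in the hypothesis, with $m$ sufficiently large. Implicit constants may depend on $c$, $\varepsilon$ and $A$. Put

$$\ell=\lceil\log m\rceil,\qquad \lambda=\lfloor m/\ell^{c+1}\rfloor,\qquad n=\lfloor m/\ell^{c+A+2}\rfloor,\qquad N=2^n.$$

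Then $\ell=(1+o(1))\log\log N$, and

$$n\le\lambda/2,\qquad N^{(\log\log N)^A}\le2^{\lambda/4}.\tag{1}$$

### 3.1 Seals

For $\rho\in\{0,1\}^{m+n}$, let $\mathrm{hash}_\rho(w)\in\{0,1\}^n$ have $i$-th bit $\bigoplus_j\rho_{i+j}w_j$. Indices start at zero.

**Definition 4:** A *seal* is a triple $\sigma=(u,\rho,\zeta)$ with $\zeta\in\{0,1\}^n$. It *opens to* $z\in\{0,1\}^n$ if some $w$ satisfies $V(u,w)=1$ and $\zeta=z\oplus\mathrm{hash}_\rho(w)$.

Since $V$ is unambiguous, every seal opens to at most one string.

Let $\mu$ be a distribution on solvable inputs. A *random seal of $z$* has $u\sim\mu$, uniform $\rho$, and $\zeta=z\oplus\mathrm{hash}_\rho(w)$, where $w$ is the witness of $u$. A *dummy seal* has an independent uniform $\zeta$ instead.

We use the Goldreich–Levin algorithm in the following form [GL89, KM93]. Given $\theta>0$ and oracle access to a function $\{0,1\}^s\to[-1,1]$, it runs in time $\mathrm{poly}(s,1/\theta)$. With probability at least $1/2$, it outputs a list containing every frequency whose Fourier coefficient has magnitude at least $\theta$.

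**Lemma 2:** There is a distribution $\mu$ such that, for every $z$, no circuit of size $2^\lambda$ distinguishes a random seal of $z$ from a dummy seal with advantage greater than $2^{-\lambda}$.

**Proof:** Suppose that every $\mu$ has a string $z$ and a circuit $D$ violating the claim. Fix $\mu$ and expand

$$D(u,\rho,z\oplus\eta)=\sum_{\alpha\in\{0,1\}^n}D_\alpha(u,\rho)(-1)^{\langle\alpha,\eta\rangle}.$$

Each $D_\alpha$ takes values in $[-1,1]$ and is computable from $2^n$ evaluations of $D$.

Let $\alpha*w$ be the coefficient vector of the product of the binary polynomials with coefficient vectors $\alpha$ and $w$. Then $\langle\alpha,\mathrm{hash}_\rho(w)\rangle=\langle\alpha*w,\rho\rangle$, so the advantage of $D$ is

$$\Big|\sum_{\alpha\ne0}\mathbb E_{u,\rho}\,D_\alpha(u,\rho)(-1)^{\langle\alpha*w,\rho\rangle}\Big|.$$

Some $\alpha\neq0$ contributes at least $2^{-2\lambda}$ in magnitude. With probability at least $2^{-2\lambda-1}$ over $u$, the function $D_\alpha(u,\cdot)$ therefore has a Fourier coefficient of magnitude at least $2^{-2\lambda-1}$ at $\alpha*w$.

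Run Goldreich–Levin, divide each listed polynomial by $\alpha$, and check the quotients with $V$. After fixing the random bits, we obtain a circuit of size $2^{O(\lambda)}$ that finds the witness with probability at least $2^{-2\lambda-2}$ under $\mu$.

This holds for every $\mu$. By the minimax theorem, one distribution on such circuits has that success probability on every solvable $u$. Draw $(m+1)2^{2\lambda+2}$ circuits from it. By a union bound, with positive probability every solvable $u$ is solved by one of them. Checking their outputs with $V$ gives a circuit of size $2^{O(\lambda)}<2^{m/\log^c m}$ that finds all witnesses, a contradiction. $\square$

Fix this $\mu$ from now on.

### 3.2 Sheets

Let $F$ be the field with $2^\ell$ elements. Let $a$ be the least power of two with $a\ge\ell^{c+A+9}$. Fix an additive subgroup $H\subseteq F$ of size $a$, and let $E$ consist of $0$ and a basis of $H$ over $\mathbb F_2$.

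For each $z$, the condition of Definition 4 on $(\sigma,w)$ is checked by a circuit $\Gamma_z$ of size $O(m\ell^2)$. This is because binary polynomials of degree $O(m)$ can be multiplied in size $O(m\log m\log\log m)$ [Sch77]. Adding copy gates and constant gates, we may assume that $\Gamma_z$ has fan-out at most two and exactly $2^\nu$ gates. Here $m\le2^\nu=O(m\ell^2)$, and $\nu$ does not depend on $z$.

Put $L=2^\nu/a$. Index the gates by $H\times\{0,\dots,L-1\}$, regarded as a $\nu$-dimensional binary cube. The input bits of $\sigma$ occupy fixed positions, called the *seal positions*.

**Definition 5:**

1. A *sheet* is a polynomial $P(Y,Z)=\sum_{i<L}P_i(Y)Z^i$ over $F$, where every $P_i$ has degree less than $4a$.
2. Its *table* is the function $(x,i)\mapsto P_i(x)$ on $H\times\{0,\dots,L-1\}$.
3. The sheet *opens to* $z$ if the entries of its table at the seal positions are bits that form a seal opening to $z$.
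4. Its *row* at $s\in F$ is $P(s,Z)$. Its *view* at $t$ consists of its rows at $t+e$, for $e\in E$.

The *sheet of a seal* $\sigma$ has degree less than $a$ in $Y$, and its table holds $\sigma$ at the seal positions and zeros elsewhere.

**Lemma 3:** There are $p=O(\ell)$ and a polynomial-time test with the following properties. The test receives $z$, an element $t\in F$, and the views at $t$ of sheets $U,P^1,\dots,P^p$.

1. If $U$ is the sheet of a seal $\sigma$ that opens to $z$ with witness $w$, then there are sheets $P^1,\dots,P^p$, determined by $(\sigma,w,z)$, for which the test accepts at every $t$.
2. For arbitrary sheets, if the test accepts with the same $z$ at $20a$ distinct values of $t$, then $U$ opens to $z$.

**Proof:** We first express acceptance by $\Gamma_z$ through $O(\nu)$ equations between tables. Call a table *public* if it depends only on $\Gamma_z$. Let $G$ be the table of gate values.

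Classify each wire by the output port it leaves and the input port it enters. Each of the four resulting sets of wires is a partial injection on the cube. Extend it to a permutation. By Beneš's theorem [Ben65], every permutation of the cube is a product of $2\nu-1$ permutations, each of which moves points only along one coordinate direction. So each of the four permuted copies of $G$ is obtained by $2\nu-1$ equations of the form

$$B'(j)=(1-s(j))B(j)+s(j)B(j').$$

Here $j'$ is the neighbor of $j$ in a direction fixed for the equation, and $s$ is a public $0/1$ table.

Each of the two inputs $b_1(j),b_2(j)$ of gate $j$ is now a sum of two terms, each a public entry times an entry of a permuted copy. Correctness of the gates is the equation

$$\iota G=q_0+q_1b_1+q_2b_2+q_3b_1b_2,$$

where $\iota,q_0,\dots,q_3$ are public and vanish at input gates. Add the equations

$$G^2=G,\qquad \iota_{\rm seal}(G-U)=0,\qquad \iota_{\rm out}(G-1)=0,$$

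where $\iota_{\rm seal}$ and $\iota_{\rm out}$ indicate the seal positions and the output gate.

There are $O(\nu)$ tables and equations. Each equation has degree at most five in the table entries, public entries included. The system is solvable exactly when $U$ opens to $z$.

Now represent every table by a sheet, interpolating the public tables with degree less than $a$ in $Y$. For an equation $\phi$ and an index $i<L$, substitute $P_i(Y)$ for an entry of the table of $P$. For a neighboring entry, substitute $P_i(Y+e)$ or $P_{i'}(Y)$, according to the direction. This gives a polynomial $Q_{\phi,i}(Y)$, whose value at $t$ is computable from the views at $t$. The equation $\phi$ holds everywhere exactly when all the $Q_{\phi,i}$ vanish on $H$.

The sheets $P^1,\dots,P^p$ are those of the non-public tables other than $U$, together with one more sheet $R^\phi$ for each equation. The test checks that

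$$Q_{\phi,i}(t)=R^\phi_i(t)\prod_{x\in H}(t-x)\qquad\text{for all }\phi,i.$$

For part 1, interpolate the true tables with degree less than $a$. Then $Q_{\phi,i}$ has degree less than $5a$ and vanishes on $H$, so the required quotient has degree less than $4a$.

For part 2, both sides have degree less than $20a$ in $t$. They are therefore identical, and $Q_{\phi,i}$ vanishes on $H$. $\square$

## 4 A Fixed Class is Hard to Learn

### 4.1 The Construction

Put $r=4a(p+1)$. Let $\beta$ be the least positive integer with $1+r\beta\le2^{\varepsilon\beta/2}$, and put

$$g=1+r\beta,\qquad k=\lceil(1-\varepsilon)\log n\rceil,\qquad M=2^k.$$

The numbers $a$, $r$, $g$, $k$ and $2^\beta$ are all at most $\ell^{O(1)}$.

Consider the complete binary tree of depth $k$. The left and right children of $v$ are $v0$ and $v1$. Number the leaves $1,\dots,M$ from left to right, and also identify them with distinct elements of $F$. The *path* of a leaf consists of the leaf and all its ancestors. The *tier* of a node of height $h$ is $\lfloor h/\beta\rfloor$.

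Put $n_h=2^hg^{\lfloor h/\beta\rfloor}$. Let $F_h$ be the extension of $F$ of degree $n_h$, identified with $F^{n_h}$.

**Definition 6:** A *description* assigns a bit $y_t$ to each leaf $t$ and a *tag* to each node $v$. If $v$ has height $h$, its tag consists of polynomials $\tau_{v,0},\dots,\tau_{v,p}\in F_h[Y]$ of degree less than $4a$.

The *key* $\kappa_v$ of $v$ lists, in a fixed order, the bits of the leaves below $v$ and the tags of all descendants of $v$ of lower tier than $v$.

A tag at height $h$ consists of $rn_h$ elements of $F$. So a key at height $h$ and tier $j$ consists of

$$2^h\Big(1+\sum_{i<j}\beta rg^i\Big)=2^hg^j=n_h$$

elements of $F$, and we regard it as an element of $F_h$. The key of a node determines the keys of all its descendants.

By the choice of $\beta$,

$$n_k\le M^{1+\varepsilon/2}\le4n^{1-\varepsilon/2}.\tag{2}$$

In particular, a key can also be regarded, after padding, as an $n$-bit string.

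**Definition 7:** A *point* consists of:

- a leaf $t$;
- for each $v$ on the path of $t$, each $0\le j\le p$ and each $e\in E$, a polynomial $R_{v,j,e}\in F[Z]$ of degree less than $L$;
- for each right child $v$ on the path, a claimed value $z_v$ for the key of its left sibling.

We read $(R_{v,j,e})_{e\in E}$ as the alleged view at $t$ of the $j$-th sheet of $v$. The point is *valid* if, for each right child $v$ on the path, the test of Lemma 3 accepts at $t$ with $z=z_v$. In this test, $U$ is sheet $0$ of the parent of $v$, and $P^1,\dots,P^p$ are sheets $1,\dots,p$ of $v$.

A description gives the point label 1 exactly when the point is valid and the following conditions hold:

(a) $y_t=1$;

(b) for each right child $v$ on the path, $z_v$ is the key of its left sibling;

(c) $R_{v,j,e}(\kappa_v)=\tau_{v,j}(t+e)$ for every $v$ on the path and all $j,e$.

The class $C$ consists of the functions given by all descriptions.

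Each condition *belongs to* a node: (a) belongs to $t$, and each instance of (b) or (c) belongs to its $v$.

**Lemma 4:** Points and descriptions can be encoded by $n$ bits. The truth table of $C$ is computable from $V$ in time $\mathrm{poly}(N)$.

**Proof:** A description has at most $gn_k\ell$ bits. A point has

$$O(\ell^4L+\ell^2n_k)=O(m\ell^6/a+\ell^2n_k)$$

bits. Both quantities are $o(n)$, by (2) and the choice of $a$. Each field has at most $N$ elements and can be constructed by exhaustive search. A label is then computable in time $\mathrm{poly}(m)$. $\square$

We take $X=\{0,1\}^n$, and give label 0 to strings that encode no point. Thus $|C|\le|X|=N$.

### 4.2 The K-Dimension is Small

We describe a learner with advice, to which Lemma 1 will apply. Fix a description of the target and a sequence of points.

The learner keeps a *record* of the points on which it erred, and a set of *known* nodes, whose true keys it has learned. When a node becomes known, so do its descendants. A *candidate* is a description that agrees with the record and with the known keys.

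The learner predicts 1 exactly when all candidates give label 1. The target is always a candidate, so every recorded point has label 1.

Let $J(v)$ be the set of leaves below $v$ that occur in recorded points. Call $v$ *full* if $|J(v)|\ge20a$. Call $v$ *coherent* if there are $p+1$ sheets that agree with all the rows alleged for $v$ in recorded points. If $v$ is full and coherent, these sheets are unique.

Suppose $v$ is not coherent. By linear algebra, for some $j$ there are recorded rows $R_i$ of sheet $j$, alleged at elements $s_i$, and coefficients $\gamma_i\in F$ such that

$$\sum_i\gamma_is_i^d=0\quad(0\le d<4a),\qquad\text{but}\qquad\Delta:=\sum_i\gamma_iR_i\ne0.$$

Condition (c) gives $\Delta(\kappa_v)=\sum_i\gamma_i\tau_{v,j}(s_i)=0$. So $\kappa_v$ is one of fewer than $L$ roots of a polynomial that the learner can compute.

After recording a point, the learner applies two rules to each node $v$ on its path.

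**Rule 1.** If $v$ is not coherent, it reads $\log L$ advice bits that identify $\kappa_v$ among these roots. Then $v$ becomes known.

**Rule 2.** If $v$ is a full and coherent inner node whose sheet $0$ opens to some $z$, it reads one advice bit that tells whether $\kappa_{v0}=z$. If so, $v0$ becomes known.

Between rounds, therefore, every node that is not known is coherent.

Call a node *heavy* if at some moment between rounds it is full and not known. The parent of a heavy node is heavy, and no leaf is heavy.

**Lemma 5:** No node has two heavy children.

**Proof:** Suppose that $v0$ and $v1$ are both heavy, and choose a moment witnessing this for each. At both moments $v$ is full and not known, hence coherent. Since the record only grows, sheet $0$ of $v$ is the same sheet $U$ at both moments.

At its moment, $v1$ is full and coherent. The recorded points below $v1$ are valid, and by (b) they all have $z_{v1}=\kappa_{v0}$. So $U$ and sheets $1,\dots,p$ of $v1$ pass the test for $\kappa_{v0}$ at $20a$ distinct elements. By Lemma 3, $U$ opens to $\kappa_{v0}$, and it opens to nothing else.

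Now take the moment chosen for $v0$, and the last mistake below $v$ that precedes it. Right after that mistake, $v$ was full and coherent with sheet $U$. So Rule 2 made $v0$ known, a contradiction. $\square$

When the learner errs, the point is valid and the target satisfies all its conditions, while some candidate violates one of them. *Charge* the mistake to the node to which one such condition belongs.

**Lemma 6:** No node is charged more than $4a+1$ times.

**Proof:** Consider the mistakes charged to $v$, and let $t$ denote the leaf of the point. At most $4a$ of these mistakes occur when $t\notin J(v)$ and $|J(v)|<4a$.

Consider any other one. Since $J(v)\neq\emptyset$, all candidates agree on the conditions of types (a) and (b) that belong to $v$. So the violated condition has the form $R_{v,j,e}(\kappa_v)=\tau_{v,j}(t+e)$.

We have $t\in J(v)$ or $|J(v)|\ge4a$. In either case there are recorded rows $R_i$ of sheet $j$ of $v$, alleged at elements $s_i$, and coefficients $\gamma_i\in F$, such that

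$$Q(t+e)=\sum_i\gamma_iQ(s_i)$$

for every polynomial $Q$ of degree less than $4a$. For candidates, the condition is therefore equivalent to $\Delta(\kappa_v)=0$, where $\Delta=R_{v,j,e}-\sum_i\gamma_iR_i$.

The target satisfies this equation and some candidate does not. Hence $v$ is not yet known, and $\Delta\ne0$. Because $\Delta\ne0$, recording the point makes $v$ incoherent, and Rule 1 makes it known. This can happen only once. $\square$

**Lemma 7:** $K(C)\le(\log\log N)^{O(1)}$.

**Proof:** By Lemma 5, the heavy nodes form a possibly empty path starting at the root. Call a node a *frontier* node if it is not heavy but all its proper ancestors are. There are at most $k+1$ frontier nodes, and every leaf lies below exactly one of them.

We count the nodes that are ever charged. Consider a mistake at a leaf $t$ below a frontier node $f$.

**Case 1**, $f$ is not known before the mistake. Since $f$ is not heavy, it is not full. So $t$ is one of the first $20a$ leaves to enter $J(f)$. Over all $f$, the paths of these leaves contain at most $20a(k+1)^2$ nodes.

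**Case 2**, $f$ is known before the mistake. Let $v$ be a descendant of $f$ at distance at least $\beta$. Then $v$ has lower tier than $f$. So $\kappa_f$ determines the tag of $v$, the keys of $v$ and its sibling, and $y_t$. All candidates therefore agree on the conditions that belong to $v$.

The charged node is thus either heavy, or lies in the subtree of $f$ at distance less than $\beta$ from $f$. Over all $f$, there are at most $k+(k+1)2^\beta$ such nodes.

By Lemma 6, the number of mistakes is at most

$$q=(4a+1)\big(20a(k+1)^2+k+(k+1)2^\beta\big)=\ell^{O(1)}.$$

The learner reads $O(qk\ell)$ advice bits. Since $K(C)\le n$, Lemma 1 gives $K(C)\le\ell^{O(1)}$. $\square$

### 4.3 Small Learners Make Many Mistakes

We define one distribution on realizable sequences, independent of the learner. Choose $y_1,\dots,y_M$ uniformly and independently. For each node $v$, make the following choices.

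1. If $v$ is an inner node, let $\sigma_v$ be a random seal of $\kappa_{v0}$, drawn with fresh randomness, and let $w_v$ be its witness. Sheet $0$ of $v$ is the sheet of $\sigma_v$.
2. If $v$ is an inner node, sheets $1,\dots,p$ of $v1$ are those that Lemma 3 associates with $(\sigma_v,w_v,\kappa_{v0})$.
3. Sheets not specified by items 1 and 2 are zero.
4. If $P$ is sheet $j$ of $v$, then $\tau_{v,j}(Y)=P(Y,\kappa_v)$.

This definition is not circular. The keys at height $h$ allow us to draw the seals at height $h+1$. These complete the sheets and tags at height $h$, which in turn complete the keys at height $h+1$. The same induction shows:

$(*)$ The key $\kappa_v$ depends only on the bits and the seal randomness in the subtree rooted at $v$.

Let $x_t$ be the point with leaf $t$, the true views at $t$ of the sheets on its path, and the true keys of the left siblings. It is valid and satisfies (b) and (c), so its label is $y_t$. Thus $(x_1,y_1),\dots,(x_M,y_M)$ is realizable.

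Put $\delta=k2^{-\lambda}$.

**Lemma 8:** For each $t$, no randomized circuit of size $2^{\lambda/2}$ predicts $y_t$ from $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ with probability greater than $1/2+\delta$.

**Proof:** Call an inner node $v$ *finished* if all leaves below $v0$ precede $t$, and *pending* if $t$ lies below $v0$. The history is a function of:

- the bits $y_1,\dots,y_{t-1}$;
- the triples $(\sigma_v,w_v,\kappa_{v0})$ of finished nodes;
- the seals of pending nodes.

By $(*)$, the first two items depend neither on $y_t$ nor on the seal randomness of pending nodes.

List the pending nodes from the root downward as $v_1,\dots,v_s$, where $s\le k$. In hybrid $i$, compute the history with $\sigma_{v_1},\dots,\sigma_{v_i}$ replaced by independent dummy seals. Hybrid $0$ is the true distribution. In hybrid $s$ the history is independent of $y_t$, so every predictor succeeds with probability $1/2$.

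To compare hybrids $i-1$ and $i$, fix all randomness, including the predictor's, except that of the real or dummy seal at $v_i$. This fixes $y_t$, the first two items, and the earlier dummy seals. By $(*)$, it also fixes $z=\kappa_{v_i0}$ and the seals of $v_{i+1},\dots,v_s$, since these nodes lie in the subtree of $v_i0$.

The remaining seal is a random seal of $z$ in one hybrid and a dummy seal in the other. It enters the history only through views of its sheet, which are computable in size $\mathrm{poly}(m)$. So the predictor's success is decided from this seal by a circuit of size at most $2^\lambda$.

By Lemma 2, the two success probabilities differ by at most $2^{-\lambda}$. Summing over $i$ completes the proof. $\square$

Lemmas 4, 7 and 8 yield the main result.

**Theorem 1:** Assume Hypothesis U. For all $0<\varepsilon<1$ and $A\ge1$ there is a constant $B$ such that, for infinitely many $N$, there are a class $C$ over $X$ with $|C|\le|X|=N$ and an integer $M$ with $(\log N)^{1-\varepsilon}\le M\le\log N$ satisfying the following. Put $S=N^{(\log\log N)^A}$.

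1. $K(C)\le(\log\log N)^B$. In particular, $M\ge2^{(1-\varepsilon)K(C)^{1/B}}$.
2. Every deterministic $M$-round learner of size $S$ errs in all $M$ rounds of some realizable sequence.
3. There is a distribution on realizable sequences under which every randomized $M$-round learner of size $S$ makes at least $M/2-1$ mistakes in expectation.

The truth table of $C$ is computable in time $\mathrm{poly}(N)$ from the circuit $V$ of the hypothesis.

**Proof:** Part 1 is Lemma 7, and the claims on size and computability are Lemma 4.

By (1) and Lemma 8, a learner of size $S$ errs in each round with probability at least $1/2-\delta$. Since $M\delta\le1$, part 3 follows.

For part 2, let $q_t$ be the probability that the learner errs in all of the first $t$ rounds, with $q_0=1$. Predict $y_t$ as follows. If the learner erred in all earlier rounds, use its prediction. Otherwise toss a coin.

This predictor has size $O(MS)\le2^{\lambda/2}$, and it succeeds with probability

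$$(q_{t-1}-q_t)+\frac{1-q_{t-1}}2=\frac12+\frac{q_{t-1}}2-q_t.$$

Lemma 8 gives $q_t\ge q_{t-1}/2-\delta$. Hence $q_M\ge2^{-M}-2\delta$, which is positive because $M\le n\le\lambda/2$. $\square$

The same class is hard when the labels need not be realizable. The *regret* of a learner is its number of mistakes minus that of the best member of $C$. Without computational limits, expected regret $O(\sqrt{T\,K(C)})$ is achievable in $T$ rounds [ABD+21].

**Theorem 2:** Assume Hypothesis U, and let $C$, $M$ and $S$ be those constructed for Theorem 1. For $M\le T\le S$, every randomized $T$-round learner of size $S$ has expected regret $\Omega\big(\sqrt{T(\log N)^{1-\varepsilon}}\big)$ on some sequence.

**Proof:** Let $R$ be the largest odd integer not exceeding $T/M$, and draw $(x_t,y_t)_{t\le M}$ as above. For $t=1,\dots,M$, present $x_t$ for $R$ rounds, with labels $y_t\oplus\xi_{t,1},\dots,y_t\oplus\xi_{t,R}$. The strings $\xi_t$ are independent and uniform among those with majority 0. Label any remaining rounds according to the target.

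The target makes $M(R/2-\Omega(\sqrt R))$ mistakes in expectation.

Fix a round in block $t$, and let $\pi$ be the probability that the learner is correct in it. We predict $y_t$ from the history of Lemma 8 as follows. Choose a uniform bit $y$, and simulate the learner up to this round with $y$ in place of $y_t$ in the labels of block $t$. Output $y$ if the learner is correct in this round, and $1-y$ otherwise.

In this simulation the labels of block $t$ are independent uniform bits, so the learner is correct with probability $1/2$. It is correct with probability $\pi$ given $y=y_t$, and hence with probability $1-\pi$ given $y\ne y_t$. Our predictor therefore succeeds with probability $\pi$.

Fix the strings $\xi_1,\dots,\xi_t$ so that the success probability does not decrease. The predictor then has size $O(S+Tn)\le2^{\lambda/2}$, so $\pi\le1/2+\delta$ by Lemma 8.

The learner thus makes at least $MR/2-T\delta\ge MR/2-1$ mistakes in expectation. Its expected regret is $\Omega(M\sqrt R)=\Omega(\sqrt{TM})$, and some fixed sequence attains this bound. $\square$
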